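\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\vol}{\mathrm{vol}}

\title{\bf Sampling from Log-Concave Distributions over Polytopes from a Warm Start: the Query Complexity Is Doubly Logarithmic in $LR$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a polytope $K\subset\R^d$, an oracle for a convex function $f$ on $K$, and one draw from a $w$-warm distribution, we ask how many queries are needed to sample from $\pi\propto e^{-f}$ within total variation error $\delta$. Let $M$ bound the range of $f$. For an $L$-Lipschitz function on a polytope of radius $R$ one can take $M=2LR$. Mangoubi and Vishnoi asked whether the running time can be made affine-invariant and independent of $L$, $R$ and the smoothness of $f$. We show that such independence is impossible, and that the right dependence is doubly logarithmic.

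In exact real arithmetic, an affine-invariant polynomial-time algorithm samples with $O(d\log\log M)+\poly(d,\log\frac w\delta)$ function evaluations. Previous general-purpose samplers depend at least logarithmically on the conditioning. With subgradients and unrestricted computation, $O(d\log w+\frac{d}{\log 2d}\log\log M)+\poly(d,\log\frac1\delta)$ queries suffice. Conversely, for $\delta=\frac1{10}$ and $M\ge\poly(d)$, any algorithm needs $\Omega(\frac{d}{\log 2d}\log\log M)$ queries from a $3$-warm start, even if $f$ is smooth and all its derivatives are available. It needs $\Omega(\frac{d}{\log 2d}\log w)$ queries if $d\ge2$ and $\poly(d)\le w\le M$. For constant $w\ge 3$, this determines the first-order query complexity up to a constant factor and an additive polynomial in $d$.
\end{abstract}

\section{Introduction}

Let $K=\{\theta\in\R^d:A\theta\le b\}$ be a bounded polytope with $m$ inequalities and nonempty interior. Let $f:K\to\R$ be a continuous convex function given by an oracle. We study the problem of sampling from $\pi\propto e^{-f}$ on $K$, starting from one point $\theta_0$ drawn from an unknown distribution $\nu$ that is \emph{$w$-warm}, meaning $\nu\le w\pi$.

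When $f$ is constant or linear, a warm start removes all dependence on the scale of the problem. The Dikin walk of Kannan and Narayanan \cite{KN} samples the uniform distribution in $O(md\log\frac w\delta)$ steps, however thin $K$ is. Weighted versions need $\tilde O(d^2)$ steps, also for linear $f$ \cite{CK}; see \cite{GSTY} for further progress on polytopes. Kook and Vempala \cite{KV24} extend the approach to functions whose epigraphs come with suitable explicit barriers.

When $f$ is given by an oracle, the known bounds do depend on the scale. The Dikin walk of \cite{NR} is polynomial in $LR$, where $L$ is the Lipschitz constant of $f$ and $K$ lies in a ball of radius $R$. General-purpose samplers first round the distribution \cite{LV06,KV25,LPST}. The best of them uses $\tilde O(d^3)$ evaluations \cite{LPST}. These algorithms pass through the scales between an inner and an outer ball, so their cost grows at least like the logarithm of the ratio of the radii.

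Without a warm start, such a logarithm is necessary. A sample from $\pi$ minimizes $f$ up to $O(d)$, so the lower bounds for convex optimization apply \cite{NY,BGP}. Knowing the minimizer does not remove it either. For strongly log-concave densities with condition number $\kappa$ and known mode, the query complexity is $\Theta(\log\log\kappa)$ in dimension one \cite{CGLLR}, but $\Theta(\log\kappa)$ in every fixed dimension $d\ge2$ \cite{CDLLN}. These lower bounds do not allow a warm start. A recent one that does \cite{ZS} concerns the dependence on $d$ when $\kappa=2$.

The work closest to ours is that of Mangoubi and Vishnoi \cite{MV}. Their soft-threshold Dikin walk takes $O((md+dL^2R^2)\log\frac w\delta)$ steps, with $\beta R^2$ in place of $L^2R^2$ when $f$ is $\beta$-smooth. They ask whether some version of the walk can be affine-invariant and have a running time independent of $L$, $R$ and $\beta$, as in the uniform case. We answer this question for all algorithms in their oracle model, and identify the dependence that remains.

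\section{Our results}

We measure the scale of $f$ by a known number $M\ge16$ with
\[
\max_K f-\min_K f\le M .
\]
This parameter is affine-invariant, and one can take $M=\max(16,2LR)$.

A \emph{value oracle} returns $f(\theta)$. A \emph{first-order oracle} also returns a subgradient. A \emph{local oracle} is any oracle that gives the same answer at $\theta\in K$ for two functions that agree near $\theta$; it may, for example, return all derivatives.

An algorithm receives $A,b,M,w$, an accuracy $\delta\le\frac1{10}$, and one point $\theta_0\sim\nu$. It \emph{samples with error $\delta$} if, for every admissible $f$ and every $w$-warm $\nu$, the law of its output is within total variation distance $\delta$ of $\pi$. Query bounds are worst-case. Oracle answers and arithmetic are exact, and logarithms are natural. The letters $c,C$ denote positive absolute constants.

\begin{theorem}[Sampling with function values]\label{thm:value}
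There is an affine-invariant algorithm that samples with error $\delta$ using
\[
O(d\log\log M)+\poly(d,\log\tfrac w\delta)
\]
evaluations of $f$ and $O(d^2\log\log M)+\poly(m,d,\log\frac w\delta)$ arithmetic operations.
\end{theorem}

\begin{theorem}[Sampling with subgradients]\label{thm:first}
There is an algorithm, with unrestricted computation between queries, that samples with error $\delta$ using
\[
O\Big(d\log w+\frac{d\,\log\log M}{\log 2d}\Big)+\poly(d,\log\tfrac1\delta)
\]
first-order queries.
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $M\ge(2d)^C$. Suppose a randomized algorithm samples with error $\frac1{10}$ using at most $q$ queries to a local oracle.
\begin{enumerate}
\item[(a)] If $w\ge3$, then $q\ge c\,\dfrac{d\,\log\log M}{\log 2d}$.
\item[(b)] If $d\ge2$ and $(2d)^C\le w\le M$, then $q\ge c\,\dfrac{d\,\log w}{\log 2d}$.
\end{enumerate}
Both bounds hold even if $m=2d$ and $f$ is infinitely differentiable, $L$-Lipschitz and $\beta$-smooth, with $LR\le M$ and $\beta R^2\le M$.
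\end{theorem}

Part (a) answers the question of \cite{MV} in the negative. No algorithm started from one warm point has a cost bounded in terms of $m$ and $d$ alone. In particular no Dikin walk does, whatever barrier it builds from the oracle.

For constant $w\ge3$ and $\delta=\frac1{10}$, Theorems \ref{thm:first} and \ref{thm:lower}(a) show that the first-order query complexity is
\[
\Theta\Big(\frac{d\,\log\log M}{\log 2d}\Big)
\]
once $\log\log M$ exceeds a fixed polynomial in $d$. Function values alone come within a factor $\log 2d$ of this.

\paragraph{Detailed comparison to earlier bounds.}
The dependence on $LR$ in Theorem \ref{thm:value} is doubly exponentially smaller than in \cite{MV}, and exponentially smaller than that obtained by rounding. The polynomial term, however, comes from a call to an existing sampler. We do not improve the dependence on $d$ when the conditioning is already polynomial in $d$.

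\paragraph{Smooth functions.}
The range of a smooth function can be arbitrarily large because of its linear part, but this has no effect on the cost.

\begin{corollary}\label{cor}
If $f$ is $\beta$-smooth and $K$ lies in a ball of radius $R$, with $\beta,R$ known, then Theorem \ref{thm:first} holds with $M$ replaced by $16+\beta R^2$. If $f$ is $\alpha$-strongly convex and $\beta$-smooth on $\R^d$, with $\alpha,\beta$ known, it holds for unconstrained sampling with $M$ replaced by $16+\kappa$, where $\kappa=\beta/\alpha$.
\end{corollary}

So in any fixed dimension $d\ge2$, sampling costs $O(\log\log\kappa)$ queries from an $O(1)$-warm point, whereas it costs $\Omega(\log\kappa)$ from the exact mode \cite{CDLLN}.

\section{Overview of the proofs}

\paragraph{Using the warm start.}
Translate so that $\theta_0=0$ and $f(0)=0$, and let $S=\{f\le1\}$. A warm point is unlikely to be very close to the boundary of this level set. Hence $S$ agrees with the symmetric body $S\cap-S$ up to a factor that does not depend on $M$. Existing samplers are polynomial in the logarithm of the rounding ratio. It is therefore enough to approximate this symmetric body within a factor $e^{\poly(d)}$.

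\paragraph{Searching one direction at a time.}
Along any line through the origin, the boundary lies at one of about $\log M$ dyadic scales. Binary search finds the scale in $O(\log\log M)$ evaluations, as in \cite{CGLLR}. We compute an approximate supporting hyperplane there by the randomized finite differences of \cite{LSV}. The next line is chosen parallel to all hyperplanes found so far. After $d$ lines the body is known within a factor $5^d$. This is a polar form of the greedy approximation of Betke and Henk \cite{BH}.

\paragraph{Searching all directions at once.}
To gain the factor $\log d$, we maintain an inner and an outer ellipsoid. We query a random point at the scale of a weighted geometric mean of the two, weighted towards the inner one. If the point is in the body, the inner ellipsoid grows a little in many directions. If it is not, the outer ellipsoid shrinks a lot in one direction. A cut rotates the principal axes, so progress cannot be tracked axis by axis. We write the sum of the double logarithms of the axis ratios, approximately, as an integral of log-determinants. The effect of a cut on this integral can be computed exactly.

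\paragraph{Bounding the number of queries from below.}
We use maxima of affine functions attached to nested dyadic intervals, as in \cite{NY,BGP}, smoothed locally as in \cite{GN}. In optimization the hidden information is the location of the intervals, which a warm point gives away. For part (a) we hide instead the \emph{depth} at which each of $d$ hierarchies stops. The start may lie in one half of the last interval of any coordinate, so the algorithm must find a constant fraction of the depths. For part (b) the target is a thin needle and the start lies at one end, which hides the direction of the needle; needles also underlie \cite{CDLLN}. Random offsets prevent the algorithm from querying where many unknown affine pieces tie.

\section{Extension to other oracles and starting points?}

Two factors of $\log d$ remain open. For value oracles, the coefficient of $\log\log M$ lies between $d/\log 2d$ and $d$. For first-order oracles, the same is true of the coefficient of $\log w$. Theorem \ref{thm:lower} concerns one warm draw, as in \cite{MV}, and we make no claim about several independent draws. Finally, our bounds count queries and real operations, and are not bounds on bit complexity.

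\section{Algorithms}\label{sec:alg}

Let $U$ be the Euclidean unit ball. For a positive semidefinite matrix $P$, let $E(P)=P^{1/2}U$.

The point $\theta_0$ is almost surely interior to $K$. Normalize so that $\theta_0=0$, $f(0)=0$ and $K=\{\theta:a_i^\top\theta\le1\ \forall i\}$. Choose coordinates in which $\sum_ia_ia_i^\top=I$, so that the Dikin ellipsoid at $\theta_0$ is $U$, and apply a uniformly random orthogonal map. The law of the normalized instance is unchanged by affine transformations of the input. This gives affine invariance. Define
\[
D=\{v:|a_i^\top v|\le\tfrac12\ \forall i\},\qquad g(v)=\max(f(v),f(-v)),
\]
\[
B=\{v\in D:g(v)\le1\},\qquad S_t=\{\theta\in K:f(\theta)\le t\},\qquad S=S_1 .
\]
On $2D$ the function $g$ is even and convex, with $g(0)=0$ and $0\le g\le M$. Therefore
\begin{equation}\label{eq:incl}
\tfrac12U\subseteq D\subseteq\tfrac{\sqrt m}2U,\qquad \tfrac1MD\subseteq B\subseteq D,\qquad \tfrac12(S\cap-S)\subseteq B\subseteq S .
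\end{equation}
Both algorithms below approximate $B$.

\paragraph{Algorithm 1 (line searches).} For $j=1,\dots,d$:
\begin{enumerate}
\item Choose $v\in\partial D$ with $c_i^\top v=0$ for all $i<j$.
\item By binary search, find the least $k\in\{0,\dots,\lceil\log_2M\rceil\}$ with $g(2^{-k}v)\le1$. Set $v_j=2^{-k}v$.
\item If $k\le1$, take $i$ with $|a_i^\top v|=\frac12$ and set $c_j=a_i/(a_i^\top v)$.
\item If $k\ge2$, compute the vector $p$ of Lemma \ref{lem:fd} at $z=4v_j$ and set $c_j=p/(p^\top z)$.
\end{enumerate}

With a first-order oracle, two queries either show that a point $u$ is in $B$ or produce a \emph{cut}. This is a vector $\chi$ with $\chi^\top u=1$ and $|\chi^\top v|\le1$ on $B$. If $u\notin D$, take $\chi=a_i/(a_i^\top u)$ for a violated inequality. If $u\in D$ and $f$ exceeds $1$ at $u$ or $-u$, take $\chi=p/(p^\top u)$ for a subgradient $p$ at that point.

\paragraph{Algorithm 2 (exponent search).} Set
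\[
T=\Big\lceil C\Big(\frac{d\log\log M}{\log2d}+d\log2d\Big)\Big\rceil,\qquad \eps_0=\frac{\delta}{8T},\qquad G=100d+2\log\frac{2d}{\eps_0^2}.
\]
By John's theorem, choose $J$ with $E(J)\subseteq D\subseteq\sqrt d\,E(J)$. Set $P=J/M^2$ and $Q=dJ$. Repeat at most $T$ times:
\begin{enumerate}
\item Choose coordinates with $P=I$ and $Q=\mathrm{diag}(e^{\gamma_1},\dots,e^{\gamma_d})$. We call the $\gamma_i$ the \emph{gaps}.
\item Let $\mathcal A=\{i:\gamma_i\ge4\sqrt d\,G\}$ and $k=|\mathcal A|$. If $k=0$, stop. Otherwise set $\eps=1/(4\sqrt k)$.
\item Query $u=\sum_{i\in\mathcal A}\xi_ie^{\eps\gamma_i/2}e_i$, with $\xi_i$ independent and uniform on $[-1,1]$.
\item If $u\in B$, set $P\leftarrow\frac12(P+\tilde P)$, where $\tilde P=\frac{\eps_0^2}d\sum_{i\in\mathcal A}e^{\eps\gamma_i}e_ie_i^\top$.
\item Otherwise obtain a cut $\chi$ and set $Q^{-1}\leftarrow\frac12(Q^{-1}+\chi\chi^\top)$.
\end{enumerate}

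Throughout, a procedure that exceeds its stated budget or meets an undefined operation stops and outputs $\theta_0$. This happens only on the failure events counted below.

\section{Proofs of Theorems \ref{thm:value} and \ref{thm:first}}

\subsection{Reducing sampling to coarse rounding}

We use four known results.
\begin{enumerate}
\item[(F1)] For a log-concave density $\pi\propto e^{-f}$ on $\R^d$, we have $\mathbb E_\pi f\le\min f+d$ and $\mathrm{Var}_\pi f\le d$ \cite{FMW}.
\item[(F2)] A convex body $O$ with centroid $0$ satisfies $-O\subseteq dO$ (Minkowski). If its covariance is also $I$, then $U\subseteq O\subseteq(d+1)U$ \cite{KLS}, and a half-space containing a point of norm $r$ contains at least a fraction $1/e-r$ of $O$ \cite{LV07}.
\item[(F3)] Suppose a convex body, given by a membership oracle, lies between known concentric balls with ratio of radii $\rho$. With probability $1-\delta$, one can find a point of the body that minimizes a given linear function up to $\eps$ times its range, using $\poly(d,\log\frac\rho{\eps\delta})$ queries and operations \cite{GLS,KaV}.
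\item[(F4)] Suppose we know a ball of center $a$ and radius $r$ inside $\{f\le\min f+2\}$, and a bound $\mathbb E_\pi\|\theta-a\|^2\le\rho^2r^2$. Then one can sample from $\pi$ with error $\delta$ using $\poly(d,\log\frac\rho\delta)$ evaluations, membership tests for $K$, and operations \cite{LV06}.
\end{enumerate}

\begin{lemma}\label{lem:finish}
Suppose we know $t,\Delta,\rho$ and an ellipsoid $E\subseteq S_t$, such that $\min f+1\le t\le\min f+\Delta$ and $S_t$ lies in the concentric dilate of $E$ by $\rho$. Then we can sample with error $\delta/4$ using $\poly(d,\log\frac{\rho\Delta}\delta)$ evaluations, membership tests for $K$, and operations.
\end{lemma}

\begin{proof}
Take coordinates in which $E=U$. The body $\{(\theta,\tau):\theta\in S_t,\ f(\theta)\le\tau\le t+2\}$ lies between the balls of radii $1$ and $\rho+\Delta+1$ about $(0,t+1)$. By (F3), with probability $1-\delta/8$ we find $\theta_1\in S_t$ with $f(\theta_1)\le\min f+1$. By convexity, $f\le\min f+2$ on the ball $\theta_1+(U-\theta_1)/\Delta$.

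Let $\theta^*$ minimize $f$. If $f(\theta)=\min f+u$ with $u\ge1$, then $\theta^*+(\theta-\theta^*)/u\in S_t$. Hence $\|\theta-\theta^*\|\le2\rho\max(1,f(\theta)-\min f)$ for every $\theta\in K$. By (F1), the second moment of $\pi$ about the center of our ball is $O(d^2\rho^2)$. Now apply (F4) with error $\delta/8$.
\end{proof}

\subsection{Bounding the level set by its symmetric part}

\begin{lemma}\label{lem:warm}
Let $W=320d^2w/\delta$. With probability at least $1-\delta/4$ over $\theta_0$, the normalized instance satisfies $S\subseteq WB$ and $1-\min f\le W$.
\end{lemma}

\begin{proof}
Work in the original coordinates. Let $x\sim\pi$ and $t=f(x)+\tau$, where $\tau$ is an independent exponential variable of mean one. Given $t$, the point $x$ is uniform on $S_t$. Let $z_t$ be the centroid of $S_t$ and let $h=\delta/(40dw)$. Call the pair $(x,t)$ \emph{deep} if $x\in z_t+(1-h)(S_t-z_t)$. The pair fails to be deep with probability $1-(1-h)^d\le dh$.

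Call $x$ \emph{good} if $(x,f(x)+\tau)$ is deep for some $\tau\in[\frac12,1]$. Since $\mathbb P(\frac12\le\tau\le1)>\frac15$, the points that are not good have $\pi$-measure at most $5dh$. Their $\nu$-measure is thus at most $\delta/8$.

Suppose $\theta_0$ is good, and normalize. Then $(0,t)$ is deep for some $t\in[\frac12,1]$, so $h(S_t-z_t)\subseteq S_t\subseteq S$. By (F2), $S_t-S_t\subseteq(d+1)(S_t-z_t)$. The symmetric set $\frac h{d+1}(S_t-S_t)$ therefore lies in $S\cap-S\subseteq2B$. Also $\frac12S\subseteq S_t\subseteq S_t-S_t$. It follows that $S\subseteq\frac{4(d+1)}hB\subseteq WB$.

Finally, (F1), Markov's inequality and warmness give $f(\theta_0)-\min f\le8dw/\delta$ except with probability $\delta/8$.
\end{proof}

\subsection{Bounding the number of function evaluations}

\begin{lemma}\label{lem:fd}
Given $z\in D$, with $d+1$ evaluations of $g$ we can compute a vector $p$ such that, with probability at least $1-\frac\delta{4d}$,
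\[
g(u)\ge g(z)+p^\top(u-z)-1\qquad\text{for all }u\in D .
\]
\end{lemma}

\begin{proof}
Since $D+\frac12U\subseteq2D$, the function $g$ is $4M$-Lipschitz on $D+\frac14U$. Put $r=1/(16M\sqrt d)$ and $\tau=\delta r/(32d^2M\sqrt m)$. Draw $z'$ uniformly from $z+[-r,r]^d$ and set $p_i=(g(z'+\tau e_i)-g(z'))/\tau$. Almost surely,
\[
0\le p_i-\partial_ig(z')\le\partial_ig(z'+\tau e_i)-\partial_ig(z').
\]
Integrating over the $i$th coordinate shows that the right side has mean at most $4M\tau/r$. By Markov's inequality, $\sqrt m\,\|p-\nabla g(z')\|\le\frac12$ except with probability $8dM\sqrt m\,\tau/r=\frac{\delta}{4d}$. For $u\in D$,
\[
g(u)\ge g(z')+\nabla g(z')^\top(u-z')\ge g(z)+\nabla g(z')^\top(u-z)-8Mr\sqrt d .
\]
Here $8Mr\sqrt d=\frac12$. Since $\|u-z\|\le\sqrt m$, replacing $\nabla g(z')$ by $p$ loses at most another $\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:value}]
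Run Algorithm 1. Assume the event of Lemma \ref{lem:warm} and that every use of Lemma \ref{lem:fd} succeeds. This has probability at least $1-\delta/2$. We claim that
\begin{equation}\label{eq:tri}
v_j\in B,\qquad c_j^\top v_j\ge\tfrac14,\qquad |c_j^\top u|\le1\ \text{ for all }u\in B .
\end{equation}
For $k\le1$ this follows from $B\subseteq D$. For $k\ge2$ we have $z=4v_j\in D$ and $g(z)\ge2g(2v_j)>2$. Hence $p^\top(u-z)\le g(u)-g(z)+1<0$ for $u\in B$. Taking $u=0$ gives $p^\top z>0$, and the symmetry of $B$ gives \eqref{eq:tri}.

The matrix $(c_i^\top v_j)$ is lower triangular. Its entries have absolute value at most $1$, and its diagonal entries are at least $\frac14$. So the $v_j$ form a basis. If $\sum_j\lambda_jv_j\in B$, then $|\lambda_i|\le4(1+\sum_{j<i}|\lambda_j|)$, and by induction $\sum_j|\lambda_j|\le5^d$. Thus
\[
\mathrm{conv}(\pm v_1,\dots,\pm v_d)\subseteq B\subseteq5^d\,\mathrm{conv}(\pm v_1,\dots,\pm v_d).
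\]
The ellipsoid $E=\{\sum_j\lambda_jv_j:\|\lambda\|\le d^{-1/2}\}$ satisfies $E\subseteq S\subseteq5^d\sqrt d\,WE$. Apply Lemma \ref{lem:finish} with $t=1$ and $\Delta=W$. The total error is at most $\delta$.

Algorithm 1 makes $O(d\log\log M+d^2)$ evaluations. The numbers $2^{-2^l}$ are computed once by repeated squaring, and then each step of a bitwise binary search costs $O(d)$ operations. The remaining linear algebra costs $\poly(m,d)$, and a membership test for $K$ costs $O(md)$.
\end{proof}

\subsection{Bounding the number of steps of the exponent search}

A single random point can test many directions at once.

\begin{lemma}\label{lem:test}
Let $O$ be closed and convex, let $\eta>0$, and let $u=\sum_i\xi_iu_i$ with $\xi_i$ independent and uniform on $[-1,1]$. If one of the points $\pm\eta u_j$ is outside $O$, then $\mathbb P(u\in O\text{ and }-u\in O)\le\eta$.
\end{lemma}

\begin{proof}
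By separation there is a vector $a$ with $a^\top x<\eta|a^\top u_j|$ for all $x\in O$. If $\pm u\in O$, then $|a^\top u|<\eta|a^\top u_j|$. Given the other variables, this confines $\xi_j$ to an interval of length at most $2\eta$.
\end{proof}

\begin{lemma}\label{lem:search}
With probability at least $1-\delta/8$, Algorithm 2 stops within $T$ iterations, and then
\[
E(P)\subseteq B\subseteq E(Q)\subseteq e^{2\sqrt dG}E(P).
\]
\end{lemma}

\begin{proof}
\emph{The invariant.} Initially $E(P)\subseteq B\subseteq E(Q)$ by \eqref{eq:incl}. Step 5 preserves the outer inclusion, because it averages two quadratic forms that are at most $1$ on $B$.

By Lemma \ref{lem:test}, except with total probability $T\eps_0=\delta/8$, step 4 is reached only when $B$ contains all the points $\pm\eps_0e^{\eps\gamma_i/2}e_i$, $i\in\mathcal A$. Their convex hull contains $E(\tilde P)$. Comparing support functions gives $E(\frac12(P+\tilde P))\subseteq\mathrm{conv}(E(P)\cup E(\tilde P))\subseteq B$. Assume from now on that the invariant holds. In particular all gaps are nonnegative.

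\emph{The potential.} Define
\[
\psi(\gamma)=-\int_G^\infty\log\big(e^{-\gamma}+e^{-\lambda}\big)\frac{d\lambda}{\lambda^2},\qquad \Psi=\sum_{i=1}^d\psi(\gamma_i).
\]
The quantity $-\log(e^{-\gamma}+e^{-\lambda})$ lies between $\min(\gamma,\lambda)-\log2$ and $\min(\gamma,\lambda)$. So for $\gamma\ge0$,
\begin{equation}\label{eq:psi}
-\frac{\log2}G\le\psi(\gamma)\le1+\log\max(1,\gamma/G).
\end{equation}
Also $\psi'(\gamma)=\int_G^\infty\lambda^{-2}(1+e^{\gamma-\lambda})^{-1}d\lambda$. Thus $0<\psi'\le1/G$ everywhere, and $\psi'(\gamma)\ge\frac1{2\gamma}$ for $\gamma\ge G$. In particular, adding $\log2$ to every gap raises $\Psi$ by at most $d\log2/G<0.007$. Note that $\eps\gamma_i\ge G$ for every $i\in\mathcal A$.

\emph{Step 4.} A gap outside $\mathcal A$ increases by $\log2$. A gap in $\mathcal A$ becomes at most
\[
\gamma_i-\eps\gamma_i+\log(2d/\eps_0^2)\le(1-\eps/2)\gamma_i ,
\]
which lowers $\psi(\gamma_i)$ by at least $\eps/4$. So $\Psi$ decreases by at least $\sqrt k/16-0.007$.

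\emph{Step 5.} In the current coordinates,
\[
\Psi=-\int_G^\infty\log\det(Q^{-1}+e^{-\lambda}I)\frac{d\lambda}{\lambda^2}.
\]
By the matrix determinant lemma, adding $\chi\chi^\top$ to $Q^{-1}$ lowers this by
\begin{equation}\label{eq:drop}
\int_G^\infty\log\Big(1+\sum_{l=1}^d\frac{\chi_l^2}{e^{-\gamma_l}+e^{-\lambda}}\Big)\frac{d\lambda}{\lambda^2}.
\end{equation}
Since $\chi^\top u=1$, some $i\in\mathcal A$ has $\chi_i^2\ge e^{-\eps\gamma_i}/d^2$. Put $\lambda_0=2\eps\gamma_i\in[G,\gamma_i]$. The logarithm in \eqref{eq:drop} is nonnegative. It is also at least
\[
\min(\gamma_i,\lambda)-\eps\gamma_i-\log(2d^2)\ge\min(\gamma_i,\lambda)-\lambda_0 .
\]
So \eqref{eq:drop} is at least
\[
\int_{\lambda_0}^\infty\big(\min(\gamma_i,\lambda)-\lambda_0\big)\frac{d\lambda}{\lambda^2}=\log\frac{\gamma_i}{\lambda_0}=\log(2\sqrt k).
\]
The factor $\frac12$ in the update then adds $\log2$ to every gap, which costs at most $0.007$.

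\emph{Counting iterations.} In both cases $\Psi$ decreases by at least $\frac1{20}\log(2\sqrt k)$, and the largest gap grows by at most $\log2$. Initially every gap equals $\gamma_0=\log(dM^2)$. By \eqref{eq:psi}, $\Psi$ starts at most $d(1+\log\gamma_0)$ and stays above $-1$.

The first iteration with $k<\sqrt d$ therefore occurs after $O(d\log\gamma_0/\log2d)$ iterations. At that time all gaps are $O(d\gamma_0)$, and fewer than $\sqrt d$ of them exceed $4\sqrt dG$. By \eqref{eq:psi}, $\Psi=O(\sqrt d\log\gamma_0+d\log2d)$. This also bounds the number of remaining iterations, up to a constant factor.

Since $\log\gamma_0\le\log\log M+O(\log2d)$, the total is less than $T$ for a suitable absolute constant $C$, whatever the value of $G$. At termination every gap is below $4\sqrt dG$, which gives the last inclusion.
\end{proof}

\subsection{Bounding the dependence on the warmness}

\begin{proof}[Proof of Theorem \ref{thm:first}]
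Run Algorithm 2, and assume the events of Lemmas \ref{lem:warm} and \ref{lem:search}. The known convex body $O=K\cap WE(Q)$ contains $S$. Let $S_*=\{f\le\min f+1\}$. It contains the copy of $S$ shrunk by a factor $W$ towards a minimizer. Hence
\[
\log\frac{\vol\,O}{\vol\,S_*}\le V:=2d\log W+2d^{3/2}G .
\]
We make two passes of the classical center-of-gravity method, each starting from $O$.

In the first pass we query the centroid of the current body and cut by a subgradient. (A zero subgradient identifies a minimizer and ends the pass.) By (F2), after $O(V)$ queries some point of $S_*$ has been removed. The query that removed it had value at most $\min f+1$. Let $t$ be one more than the smallest value seen, including $f(0)=0$. Then $S_*\subseteq S_t\subseteq S$ and $\min f+1\le t\le\min f+2$.

In the second pass, choose coordinates in which the current body has centroid $0$ and covariance $I$. Draw $u$ uniformly from $[-r,r]^d$, where $r=1/(10\sqrt d)$, and query $\pm u$. If either point is outside $S_t$, cut by a subgradient at that point and repeat. The cut keeps $S_t$, and by (F2) it removes at least a fraction $1/e-1/10>1/4$ of the volume. So within $4V+1$ rounds both points lie in $S_t$, and we stop.

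Let $\eta=\delta/(8(4V+1))$. By Lemma \ref{lem:test} and a union bound over the rounds, except with probability $\delta/8$ the set $S_t$ contains all the points $\pm\eta re_j$ in the final coordinates. Then
\[
\frac{\eta}{10d}\,U\subseteq S_t\subseteq(d+1)U .
\]
Apply Lemma \ref{lem:finish} with $\Delta=2$. The total error is at most $\delta$.

The number of queries is $O(T+V)+\poly(d,\log\frac V\delta)$, where $V=O(d\log w+d^{3/2}(d+\log\frac T\delta))$. For any fixed exponent $a$ and $X,Y\ge1$ we have $X(\log Y)^a\le X^2+O(Y)$. Applying this with $Y=V$ and then $Y=T$ bounds the total by $O(T+d\log w)+\poly(d,\log\frac1\delta)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The last proof uses $D$ and $M$ only through three properties: $D$ is a known symmetric convex body in the interior of the domain, $\frac12(S\cap-S)\subseteq D$, and $g\le M$ on $D$. Work in the original Euclidean coordinates, translated so that $\theta_0=0$. By convexity, $|\nabla f(0)^\top v|\le1$ on $S\cap-S$.

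In the first case, intersect $D$ with this slab. On the intersection, $g\le1+\beta R^2/2$. In the second case, $f(v)+f(-v)\ge\alpha\|v\|^2$. We may therefore take for $D$ the intersection of the slab with $\sqrt{2/\alpha}\,U$, on which $g\le1+\kappa$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

\subsection{The hard functions}

Let $n$ be a large integer. We use one construction with two settings of its parameters.
\begin{itemize}
\item For (a), let $k=d$ and $\sigma=0$. Points are $\theta=y\in\R^k$, and $t$ denotes the constant $1$.
\item For (b), let $k=d-1$ and $\sigma=d2^{-n}\le1$. Points are $\theta=(t,y)\in[0,1]\times\R^k$.
\end{itemize}
In both cases $K$ consists of the points with $-\sigma\le y_i\le t+\sigma$ for all $i$. It has $2d$ facets and radius $O(\sqrt d)$.

For each $i\le k$, take a depth $s_i\le n$ and closed dyadic intervals
\[
[0,1]=I_{i0}\supset I_{i1}\supset\dots\supset I_{is_i},\qquad |I_{ij}|=2^{-j}.
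\]
Let $z_{ij}$ be the midpoint of $I_{i,j-1}$. Let $\eps_{ij}=1$ if $I_{ij}$ is the left half of $I_{i,j-1}$, and $\eps_{ij}=-1$ otherwise. For $1\le j\le s_i$, define the \emph{piece} of level $j$ and sign $\eps_{ij}$ by
\[
p_{ij}=\ell_{ij}-\zeta_{ij},\qquad \ell_{ij}(\theta)=\Lambda_j\big(\eps_{ij}(y_i-tz_{ij})-\sigma\big),\qquad\Lambda_j=10^4d\,2^n8^{n-j}.
\]
The offsets $\zeta_{ij}$, for $i\le k$ and $j\le n$, are independent and uniform on $[1,2]$. A piece is \emph{violated} at $\theta$ if $\ell_{ij}(\theta)>0$.

Let $F=\max(0,\max_{i,j}p_{ij})$ on $\R^d$, and put $L=2\Lambda_1$ and $\eta=1/(400(dn)^3)$. Set $f=F*\phi$. Here $\phi$ is a smooth even probability density, supported in the ball of radius $\eta/(2L)$, with $\int\|\nabla\phi\|=O(dL/\eta)$. For example, one can smooth the uniform density on the ball of half that radius.

The function $f$ is convex, infinitely differentiable, $L$-Lipschitz and $O(dL^2/\eta)$-smooth. Consequently
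\begin{equation}\label{eq:par}
\text{the range of $f$ on $K$, $LR$ and $\beta R^2$ are all at most }(2d\,2^n)^{C_0}
\end{equation}
for an absolute constant $C_0$. In both parts we may assume $q\le dn$, since otherwise the claimed bound holds for the values of $n$ chosen below.

\begin{lemma}\label{lem:mass}
Let $Z=\{\theta\in K:y_i\in tI_{is_i}+[-\sigma,\sigma]\ \forall i\}$. Then $f=0$ on $Z$ and $\pi(Z)\ge0.99$.
\end{lemma}

\begin{proof}
On $Z$ all pieces are at most $-1$. So $F$ vanishes within distance $\eta/L$ of $Z$, and $f=0$ on $Z$.

Fix $t$. The section $Z_t$ is a box with sides at least $2^{-n}$. Consider a point of $K$ in this section, at $\ell_\infty$-distance $r>0$ from $Z_t$. Every endpoint of $I_{is_i}$ other than $0$ and $1$ is some $z_{ij}$, and the corresponding piece has the outward sign. So by Jensen's inequality, $f\ge F\ge\Lambda_nr-2$ at this point.

The $r$-neighborhood of $Z_t$ has volume at most $e^{ar}\vol\,Z_t$, where $a=2d\,2^n$. The integral of $e^{-f}$ over the rest of the section is therefore at most
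\[
e^2\,\vol\,Z_t\int_0^\infty\Lambda_ne^{-\Lambda_nr}(e^{ar}-1)\,dr=\frac{e^2a}{\Lambda_n-a}\,\vol\,Z_t\le0.01\,\vol\,Z_t .\qedhere
\]
\end{proof}

\subsection{Bounding what a query reveals}

Call a piece \emph{relevant} at $\theta$ if its value there is at least $F(\theta)-2\eta$. Within distance $\eta/L$ of $\theta$, each piece changes by at most $\eta$. Deleting irrelevant pieces therefore does not change $f$ near $\theta$.

\begin{lemma}\label{lem:two}
If $p_{ij}$ is relevant at $\theta\in K$, then it is violated. Moreover it is the first or second, in order of level, among the violated pieces with the same coordinate and sign.
\end{lemma}

\begin{proof}
Drop the index $i$. By symmetry, assume the sign is $+1$. Since $F\ge0$ and $\zeta_j\ge1$, we have $\ell_j(\theta)\ge\frac34$.

Suppose that $j_1<j_2<j$ are violated pieces of sign $+1$, and put $Y=y-\sigma$. The nesting of the intervals gives
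\[
z_{j_2}-z_j\le2^{-j_2}\le z_{j_1}-z_{j_2}.
\]
Since $Y>tz_{j_1}$ and $t\ge0$, it follows that $Y-tz_j\le2(Y-tz_{j_2})$. As $\Lambda_{j_2}\ge8\Lambda_j$, we get $\ell_{j_2}\ge4\ell_j$ at $\theta$. Hence $p_{j_2}-p_j\ge3\ell_j-1>2\eta$, which contradicts relevance.
\end{proof}

We now replace the oracle by a \emph{simulation}. Initially all pieces are hidden. At a query $\theta$, if some hidden piece is relevant, the simulation \emph{selects} the one of largest value, breaking ties in a fixed order. It reveals this piece and all pieces of lower level in the same coordinate. It then answers as the oracle would for the function built from the revealed pieces alone. The run is cut off after $q$ queries.

\begin{lemma}\label{lem:sim}
For any fixed intervals, starting point and random coins, the simulated and true runs coincide with probability at least $0.99$ over the offsets.
\end{lemma}

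\begin{proof}
A simulated answer is correct unless two hidden pieces are both relevant. In that case their values at the query differ by at most $2\eta$.

Fix a piece $p$ and all offsets except its own. Consider the simulated run with $p$ deleted, which does not depend on that offset. If $p$ is still hidden after a query in the original simulated run, then it affected neither the value of $F$ at that query nor the selection. By induction, every query made while $p$ is hidden is a query of the run with $p$ deleted.

There are at most $q$ such queries and at most $dn$ other pieces. For each query and each other piece, the two values are within $2\eta$ with probability at most $4\eta$. A union bound, taken also over $p$, gives $4\eta q(dn)^2\le0.01$.
\end{proof}

\subsection{Bounding the dependence on $M$ from below}

\begin{proof}[Proof of Theorem \ref{thm:lower}(a)]
Take $n=\lfloor c_0\log M\rfloor$ for a small absolute constant $c_0$. If $C$ is large, then the bound in \eqref{eq:par} is at most $M$, and $n$ exceeds any prescribed constant.

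Draw independently $x$ uniform on $[0,1]^d$, the depths $s$ uniform on $\{1,\dots,n\}^d$, and the offsets. Let $I_{ij}$ be the dyadic intervals containing $x_i$, and start the algorithm at $\theta_0=x$. Let $\hat s_i$ be the number of leading binary digits that the $i$th coordinate of the output shares with $x_i$.

Condition on the depths, the intervals and the offsets. These determine $f$, and $x$ is now uniform on the box $Z$. Fix $i$. With probability $\frac12$, the coordinate $x_i$ lies in the left half of $I_{is_i}$. Given this event, $x$ is uniform on half of $Z$, which is a $3$-warm distribution by Lemma \ref{lem:mass}. The output then lies in the interior of the other half of $Z$ with probability at least $0.495-0.1$. When it does, $\hat s_i=s_i$. So $\mathbb P(\hat s_i=s_i)\ge0.19$ in the true run.

By Lemma \ref{lem:sim}, this probability is at least $0.18$ in the simulated run, for every $i$. Hence, with probability at least $0.08$, the simulated run has $\hat s_i=s_i$ for at least $d/10$ indices.

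Now condition instead on $x$, the offsets and the coins. The vector $s$ is still uniform. All $dn$ potential pieces are fixed, and $s$ only determines which initial segment of them is present in each coordinate. By Lemma \ref{lem:two}, each query selects either nothing or one of at most $4d$ pieces determined by the query point. So there are at most $(4d+1)^q$ possible vectors $\hat s$. Each of them agrees with $s$ in at least $d/10$ places with probability at most $2^dn^{-d/10}$. Therefore
\[
(4d+1)^q\,2^d\,n^{-d/10}\ge0.08 ,
\]
which gives $q\ge c\,d\log n/\log2d$.
\end{proof}

\subsection{Bounding the dependence on $w$ from below}

\begin{proof}[Proof of Theorem \ref{thm:lower}(b)]
Take $n=\lfloor c_0\log w\rfloor$. If $C$ is large, then the bound in \eqref{eq:par} is at most $w\le M$, we have $3\cdot2^n\le w$, and $n/\log2d$ exceeds any prescribed constant. Set every $s_i=n$, and choose the intervals uniformly among the $2^{kn}$ possibilities.

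\emph{The start.} Let $\nu$ be uniform on $[0,2^{-n}]\times[-\sigma+2^{-n},\sigma]^k$. This box does not depend on the intervals, and it is always contained in $Z$. The ratio of $\vol\,Z$ to its volume is at most $2^n\big(\frac{2d+1}{2d-1}\big)^{d-1}\le e\,2^n$. By Lemma \ref{lem:mass}, $\nu$ is $w$-warm.

\emph{The output.} The sections of $Z$ grow with $t$. So the simulated output lies in $Z\cap\{t\ge\frac12\}$ with probability at least $0.495-0.1-0.01>0.38$. For such an output, $I_{in}$ meets the interval of length $4\sigma$ centered at $y_i/t$. A given output is thus successful for at most $(4d+2)^k$ choices of the intervals. Suppose there are at most $N$ simulated runs for any fixed start, offsets and coins. Then
\[
N(4d+2)^k2^{-kn}\ge0.38,\qquad\text{and so}\qquad\log N\ge kn/2 .
\]

\emph{Counting runs.} Fix a query and a coordinate, and consider the pieces of sign $+1$; the other sign is symmetric. Suppose the first violated one has level $j$. The number $z_j+2^{-j}$ is either $1$ or the midpoint of the preceding piece of this sign, which is not violated. So $z_j$ is the largest multiple of $2^{-j}$ in $(0,1)$ with $tz_j<y-\sigma$. The second violated piece is the next piece of this sign. If its level is $j'$, then $z_{j'}=z_j-2^{-j'}$. The midpoint and sign of a piece determine all lower-level intervals in its coordinate.

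By Lemma \ref{lem:two}, each selection is of one of three types:
\begin{enumerate}
\item the first violated piece;
\item the second violated piece, with the first already revealed;
\item the second violated piece, with the first still hidden.
\end{enumerate}
For each query, record either ``no selection'' or the coordinate, sign and type. Also \emph{mark} the level of the selected piece and, for the third type, the level of the first violated piece.

Within a coordinate, levels are marked in increasing order, because lower levels are revealed along with each selection. The records and the set of at most $2q$ marked pairs $(i,j)$ therefore determine the run. If $2q>kn$ there is nothing to prove. Otherwise we may take
\[
N=(6k+1)^q\sum_{l\le2q}\binom{kn}l\le(7k)^q\Big(\frac{e\,kn}{2q}\Big)^{2q}.
\]
If $q\le c\,kn/\log2d$ for a small enough $c$, then $\log N\le kn/10$, a contradiction. Since $k\ge d/2$, the claim follows.
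\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BH} U. Betke and M. Henk. Approximating the volume of convex bodies. \emph{Discrete Comput. Geom.}, 1993.
\bibitem{BGP} G. Braun, C. Guzm\'an and S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. \emph{IEEE Trans. Inf. Theory}, 2017.
\bibitem{CK} Y. Chen and Y. Kook. On two proofs of $d^2$ mixing of weighted Dikin walks. arXiv:2608.28566, 2026.
\bibitem{CDLLN} S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. \emph{J. ACM}, 2024.
\bibitem{CGLLR} S. Chewi, P. Gerber, C. Lu, T. Le Gouic and P. Rigollet. The query complexity of sampling from strongly log-concave distributions in one dimension. \emph{COLT}, 2022.
\bibitem{FMW} M. Fradelizi, M. Madiman and L. Wang. Optimal concentration of information content for log-concave densities. \emph{High Dimensional Probability VII}, 2016.
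\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{GSTY} A. Gu, B. Shi, K. Tian and H. Yang. Polytope sampling at the speed of isoperimetry. arXiv:2610.23775, 2026.
\bibitem{GN} C. Guzm\'an and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J. Complexity}, 2015.
\bibitem{KaV} A. Kalai and S. Vempala. Simulated annealing for convex optimization. \emph{Math. Oper. Res.}, 2006.
\bibitem{KLS} R. Kannan, L. Lov\'asz and M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. \emph{Discrete Comput. Geom.}, 1995.
\bibitem{KN} R. Kannan and H. Narayanan. Random walks on polytopes and an affine interior point method for linear programming. \emph{Math. Oper. Res.}, 2012.
\bibitem{KV24} Y. Kook and S. Vempala. Gaussian cooling and Dikin walks: the interior-point method for logconcave sampling. \emph{COLT}, 2024.
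\bibitem{KV25} Y. Kook and S. Vempala. Sampling and integration of logconcave functions by algorithmic diffusion. \emph{STOC}, 2025.
\bibitem{LSV} Y. T. Lee, A. Sidford and S. Vempala. Efficient convex optimization with membership oracles. \emph{COLT}, 2018.
\bibitem{LPST} Y. P. Liu, R. Peng, A. Stepin and C. Tang. Near-optimal oracle bounds for isotropic rounding. arXiv:2610.06706, 2026.
\bibitem{LV06} L. Lov\'asz and S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. \emph{FOCS}, 2006.
\bibitem{LV07} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 2007.
\bibitem{MV} O. Mangoubi and N. K. Vishnoi. Sampling from log-concave distributions over polytopes via a soft-threshold Dikin walk. arXiv preprint, 2022.
\bibitem{NR} H. Narayanan and A. Rakhlin. Efficient sampling from time-varying log-concave distributions. \emph{J. Mach. Learn. Res.}, 2017.
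\bibitem{NY} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{ZS} H. Zhou and T. Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813, 2026.
\end{thebibliography}

\end{document}
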